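\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tg}{\widetilde g}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}
\title{\textbf{A Short Proof of the Extreme Population Selection Theorem under Multistage Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Shivam, Chattopadhyay and Hazra proposed an online algorithm and a multi-armed bandit algorithm for choosing the extreme one of $K$ populations from multistage survey data. Their main theorem says that the algorithms stop and, as the indifference parameter tends to zero, select correctly with a prescribed probability. We prove all four parts of the theorem from one short lemma. The lemma follows from a quadratic identity for the weights of the estimator, and the bandit algorithm is handled by a union bound over finitely many stages. The argument also removes the summability hypothesis of the original theorem and shows that the bandit algorithm stops with probability one. Consistency of the variance estimator is understood in the almost sure sense. This covers the estimators of the original paper, and an example shows that the theorem is false if only convergence in probability is assumed.

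\medskip
\noindent\textbf{Keywords:} Correct selection, indifference zone, successive elimination, Anscombe's theorem.

\section{Introduction}\label{S1}
A statistical office may wish to name the region with the least income inequality, and a clinician the patient group least likely to respond to a therapy. In both cases the sample size needed for a reliable choice depends on unknown variances, so it is natural to let the data decide when sampling ends. One must then show that the resulting procedure keeps its promised probability of correct selection.

The indifference-zone form of this problem goes back to \citet{Bechhofer}. \citet{Paulson} eliminated inferior populations during sampling, and \citet{RSS} studied a sequential rule as the indifference parameter tends to zero. For unequal variances, \citet{DD} used weighted two-stage means of the kind introduced by \citet{Stein}. Without normality, \citet{KN}, \citet{TF} and \citet{DZ} established the asymptotic validity of sequential procedures through functional central limit theorems. In the bandit literature, elimination rules are usually analysed with concentration inequalities \citep[for example,][]{EMM}.

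Recently, \citet{SCH}, referred to below as SCH, treated smooth functions of generalized method of moments (GMM) estimators under stratified cluster sampling. Their Theorem~1 gives termination and correct selection guarantees for an online algorithm and a multi-armed bandit (MAB) algorithm. Its proof, the only one we know of, uses eight lemmas. Lemmas 2--5 there obtain a central limit theorem for the stopped estimator by conditioning on the variance estimate and comparing with a second weighted estimator at a deterministic sample size. Lemmas 7 and 8 pass a limit through an infinite sum over stages, using an additional summability hypothesis.

\subsection{Main contributions of this article}
We shorten the proof in two places.

First, the two standardized weights of the estimator have squares whose sum tends to one. The weight of the main sample tends to one, so the weight of the pilot sample tends to zero. This gives the central limit theorem without conditioning, without a second weighted estimator, and without estimating the square root in the weights.

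Second, with high probability the extreme population eliminates all its rivals by a stage $R$ that does not depend on the indifference parameter. Later stages are then irrelevant, so no limit has to be exchanged with an infinite sum. Showing that the best arm survives and removes the others by a given round is the usual pattern for elimination rules \citep{EMM}. Our point is that, for this algorithm, the pattern needs only a one-dimensional central limit theorem at each fixed stage.

The other ingredients are classical. The estimate of the stopping time is in the manner of \citet{CR}, and the passage to a random index is due to \citet{Anscombe}. Once the central limit theorem is available, parts (i) and (ii) are argued as in SCH.

Section~\ref{S2} fixes the setting and Section~\ref{S3} recalls the algorithms. Section~\ref{S4} states and proves the theorem, and Section~\ref{S5} concludes. The Appendix contains the assumptions, the one lemma, and a discussion of the variance estimator that the proof does not use.

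\section{Problem Formulation, Sampling Design and Estimator}\label{S2}
\subsection{Problem statement}
There are $K\geq2$ independent populations. Population $i$ has a parameter vector $\theta_i$ and a real measure $g_i=g(\theta_i)$. The aim is to find the population with the smallest measure, which we label $1$. For $\delta^*>0$, the configuration lies in the preference zone $\Omega(\delta^*)$ when
\begin{equation}\label{gap}
g_j-g_1\geq\delta^*,\qquad j=2,\ldots,K.
\end{equation}
A correct selection, written $CS$, is the event that the algorithm stops and returns population $1$.

\subsection{Multistage sampling design}
Primary sampling units (PSUs) are drawn with replacement within strata and then subsampled. The data from different draws are independent, and identically distributed within a stratum. We keep two conventions of the analysis in SCH. A sample of $n$ PSUs from population $i$ has $a_{is}n$ of them in stratum $s$, for fixed proportions $a_{is}$, so the stratum-wise stopping conditions reduce to the condition on $n$. Also, sample sizes are not capped by the number of PSUs in the population. If sizes are restricted to multiples of a fixed batch size, each deterministic size below is rounded up to such a multiple.

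\subsection{The weighted estimator}
Let $T_{in}=g(\widehat\theta_{in})$ be the estimator of $g_i$ from the first $n$ PSUs, and let $V_{in}^2$ estimate its asymptotic variance constant $\xi_i^2$. The first $n_0$ PSUs form the pilot sample. Let $T'_{im}$ be the estimator computed from the next $m$ PSUs. By the design, the sequences $(T'_{im})_m$ and $(T_{im})_m$ have the same law.

Fix $l>0$. For a target variance $t>0$, define
\begin{equation}\label{rule}
N_i(t)=\min\{n\geq n_0:\ nt\geq V_{in}^2+n^{-l}\}.
\end{equation}
Writing $N=N_i(t)$, $M=N-n_0$ and $V=V_{iN}$, the estimator of SCH is
\begin{equation}\label{est}
\tg_i(t)=c\,T_{in_0}+(1-c)\,T'_{iM},\qquad
c=\frac{n_0}{N}+\frac1N\sqrt{n_0M\Bigl(\frac{Nt}{V^2}-1\Bigr)}.
\end{equation}
This is their weight with the radicand factored, and it is real by \eqref{rule}. If $M=0$ or $V=0$, put $\tg_i(t)=T_{in_0}$. We need only the property for which $c$ was chosen, which follows by completing the square:
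\begin{equation}\label{id}
\frac{c^2}{n_0}+\frac{(1-c)^2}{M}
=\frac1N+\frac{N}{n_0M}\Bigl(c-\frac{n_0}{N}\Bigr)^2=\frac{t}{V^2}.
\end{equation}

\section{Algorithms for selecting the extreme population}\label{S3}
Both algorithms are those of SCH. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and fix $\delta,\alpha\in(0,1)$.

\subsection{Online algorithm}
Put $t=(\delta^*/h)^2$, where $h\neq0$ solves
\begin{equation}\label{h}
\int_{-\infty}^{\infty}\bigl(1-\Phi(y-h)\bigr)^{K-1}\phi(y)\,dy=1-\delta.
\end{equation}
Draw $N_i(t)$ PSUs from population $i$, and return the population with the smallest $\tg_i(t)$.

\subsection{MAB algorithm}
Let $z=\Phi^{-1}(1-\alpha/(2K))$. Given error levels $\delta_r$ decreasing to $0$, define $h_r$ and $t_r$ by
\begin{equation}\label{hr}
(K-1)\,\Phi(-h_r/\sqrt2)=\delta_r,\qquad t_r=\Bigl(\frac{\delta^*}{h_r-2z}\Bigr)^2.
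\end{equation}
Here $\Phi(-h_r/\sqrt2)$ is the closed form of $\int\Phi(y-h_r)\phi(y)\,dy$. The levels must satisfy $h_1>2z$, so that $h_r\uparrow\infty$ and $t_r\downarrow0$. SCH analyse the choice $\delta_r=\delta/2^{r+b}$, where $b$ is a tuning constant; see Remark~\ref{R1}.

Initially all populations are active. At stage $r$, the sample from each active population $i$ is extended until it satisfies the inequality in \eqref{rule} with $t=t_r$. Since $t_r$ decreases, its size is then $N_i(t_r)$. An active population $j$ is eliminated if
\begin{equation}\label{elim}
\tg_j(t_r)-\tg_i(t_r)>2z\sqrt{t_r}\quad\text{for some active }i.
\end{equation}
The active population with the smallest estimate always survives. When only one population is left, the algorithm stops and returns it.

For the analysis, we imagine an infinite sample drawn in advance from each population. Then $\tg_i(t_r)$ is defined even after population $i$ has been eliminated, and depends on the data of that population alone.

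\section{Theoretical Results}\label{S4}
We use Conditions C1--C4 of Appendix~\ref{A1}. They are asymptotic normality of $T_{in}$, its uniform continuity in probability, consistency of $V_{in}^2$, and a growth condition on $n_0$. In parts (ii) and (iv) the populations may be fixed or may change with $\delta^*$, so gaps equal to $\delta^*$ are allowed.

\begin{theorem}\label{T1}
Under Conditions C1--C4, the following statements hold.
\begin{enumerate}
\item[(i)] For every $t>0$ and every $i$, $P(N_i(t)<\infty)=1$.
\item[(ii)] For configurations in $\Omega(\delta^*)$, the online algorithm satisfies
\[\liminf_{\delta^*\to0}P(CS)\geq1-\delta.\]
\item[(iii)] If $g_1,\ldots,g_K$ are distinct, the MAB algorithm stops with probability one for every $\delta^*>0$.
\item[(iv)] For configurations in $\Omega(\delta^*)$, the MAB algorithm satisfies
\[\liminf_{\delta^*\to0}P(CS)\geq1-\sum_{r\geq1}\delta_r.\]
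This is at least $1-\delta$ when $\delta_r=\delta/2^{r+b}$ with $b\geq0$. If the populations do not depend on $\delta^*$, then $P(CS)\to1$ for every choice of the levels.
\end{enumerate}
\end{theorem}

Put $Z_i(t)=(\tg_i(t)-g_i)/\sqrt t$. These variables are independent across $i$, and Lemma~\ref{L1} in the Appendix shows that they are asymptotically standard normal. With $D_j(t)=Z_1(t)-Z_j(t)$, we have
\begin{equation}\label{diff}
\frac{\tg_j(t)-\tg_1(t)}{\sqrt t}=\frac{g_j-g_1}{\sqrt t}-D_j(t).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{T1} (i):}
For $n\geq n_0$, we have $P(N_i(t)>n)\leq P(V_{in}^2+n^{-l}>nt)$. By C3, this tends to $0$ as $n\to\infty$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1} (ii):}
Since $\delta^*/\sqrt t=|h|\geq h$, equations \eqref{gap} and \eqref{diff} show that the selection is correct whenever $D_j(t)<h$ for all $j\geq2$. By Lemma~\ref{L1} and independence, the probability of this event tends to the integral in \eqref{h}.\qed

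\medskip
\noindent\textbf{Proof of Theorem \ref{T1} (iii):}
Here $\delta^*$, $n_0$ and the populations are fixed. Every stage is almost surely finite by (i). As $r\to\infty$, Lemma~\ref{L1} gives $\tg_i(t_r)\toP g_i$, while $2z\sqrt{t_r}\to0$. Hence, with probability tending to one, any two of the $K$ estimates at stage $r$ differ by more than $2z\sqrt{t_r}$. On that event the algorithm has stopped by the end of stage $r$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1} (iv):}
By \eqref{gap}, \eqref{hr} and \eqref{diff},
\begin{equation}\label{key}
\frac{\tg_j(t_r)-\tg_1(t_r)}{\sqrt{t_r}}\geq h_r-2z-D_j(t_r),\qquad j\geq2.
\end{equation}
Fix an integer $R$, and suppose that for every $j\geq2$,
\begin{equation}\label{good}
D_j(t_r)\leq h_r\quad(r=1,\ldots,R)\qquad\text{and}\qquad D_j(t_R)<h_R-4z.
\end{equation}
The first condition keeps the left side of \eqref{key} at or above $-2z$, so population $1$ is not eliminated in the first $R$ stages. The second makes it exceed $2z$ at $r=R$, so any rival still active at stage $R$ is eliminated there. Thus \eqref{good} implies $CS$.

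For each fixed $r$, Lemma~\ref{L1} gives $D_j(t_r)\tod N(0,2)$ as $\delta^*\to0$. A union bound over the finitely many conditions in \eqref{good}, together with \eqref{hr}, yields
\[
\limsup_{\delta^*\to0}\bigl(1-P(CS)\bigr)\leq\sum_{r=1}^{R}\delta_r+(K-1)\,\Phi\Bigl(-\frac{h_R-4z}{\sqrt2}\Bigr).
\]
The left side does not involve $R$, and $h_R\to\infty$. Letting $R\to\infty$ proves the bound.

Finally, if the populations are fixed, then \eqref{diff} with $t=t_1$ tends to $+\infty$ in probability. So population $1$ is the only survivor of the first stage with probability tending to one.\qed

\begin{remark}\label{R1}
Theorem~\ref{T1} gives all four conclusions of Theorem~1 of SCH. Distinctness of the $g_i$ is a standing assumption of their MAB algorithm, and we need it only in (iii). That part improves their probability $1-\alpha$ to $1$, and (iv) dispenses with their summability hypothesis.

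SCH use $\delta_1=\delta/2^{1+b}$ in their proofs but $\delta_1=\delta/2^b$ when describing the algorithm. For fixed populations, (iv) covers both versions and every admissible $b$. For populations that change with $\delta^*$, the second version has $\sum_r\delta_r=3\delta/2^{b+1}$, so (iv) gives the level $1-\delta$ when $b\geq\log_2(3/2)$.
\end{remark}

\begin{remark}
Consider any class of populations on which C1--C3 hold uniformly. Choosing a nearly worst configuration for each $\delta^*$ shows that the lower bounds in (ii) and (iv) also hold for the infimum of $P(CS)$ over the configurations of that class in $\Omega(\delta^*)$.
\end{remark}

\section{Concluding Remarks}\label{S5}
The guarantees for both algorithms follow from the asymptotic normality of one stopped estimator at a time. The joint behaviour of different stages never enters, because finitely many stages decide the outcome up to an arbitrarily small probability. The GMM construction enters only through C1--C3, so the proof applies to any estimator satisfying these conditions. Like the original theorem, the result gives no bound on $P(CS)$ at a fixed $\delta^*$.

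\appendix
\section{Appendix}
\subsection{Assumptions}\label{A1}
For each population $i$ there is a constant $0<\xi_i<\infty$ such that C1--C3 hold, and the pilot size satisfies C4.
\begin{enumerate}
\item[C1.] $\sqrt n\,(T_{in}-g_i)/\xi_i\tod N(0,1)$ as $n\to\infty$.
\item[C2.] For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $n$,
\[P\Bigl(\max_{|m-n|\leq\gamma n}\sqrt n\,|T_{im}-T_{in}|>\varepsilon\Bigr)<\varepsilon.\]
\item[C3.] $V_{in}^2\to\xi_i^2$ almost surely. Equivalently, $\sup_{m\geq n}|V_{im}^2-\xi_i^2|\toP0$ as $n\to\infty$.
\item[C4.] The pilot size is deterministic, with $n_0\to\infty$ and $n_0(\delta^*)^2\to0$ as $\delta^*\to0$.
\end{enumerate}
If the populations change with $\delta^*$, we require C1, C2 and the second form of C3 uniformly over the populations involved, with the $\xi_i$ in a compact subset of $(0,\infty)$. This asks nothing more of fixed populations. It also asks nothing more of sample means from translates of fixed distributions, the regime of \citet{DZ}.

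These conditions correspond to the hypotheses of SCH as follows. Their assumptions AN1--AN12 are the regularity conditions of the theorem of \citet{BD}, which states that the GMM estimator under this design satisfies $\sqrt n(\widehat\theta_{in}-\theta_i)\tod N(0,\Sigma_i)$ along deterministic sample sizes. SCH quote this theorem as well. For continuously differentiable $g$, the delta method turns it into C1 with $\xi_i^2=\nabla g(\theta_i)'\Sigma_i\nabla g(\theta_i)$, which is taken to be positive, as their argument also requires. Condition C2 is the uniform continuity in probability assumed in their theorem. Their pilot size $\max\{2,\lceil t^{-1/(1+l)}\rceil\}$, with $t=t_1$ for the MAB algorithm, satisfies C4. Condition C3 is our reading of their requirement that $V_{in}^2$ be consistent, and Appendix~\ref{A3} explains why such a reading is needed.

\subsection{Proof of the Lemma}\label{A2}
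\begin{lemma}\label{L1}
Assume C1--C3. Let $t\to0$ with $n_0t\to0$, and suppose either that $n_0\to\infty$ or that $n_0$ and the population stay fixed. Then $Z_i(t)\tod N(0,1)$.
\end{lemma}

\begin{proof}
Drop the index $i$, and use the notation of \eqref{est}. The rule \eqref{rule} gives $N\geq t^{-1/(1+l)}$, so $V^2/\xi^2\toP1$ by C3. It also gives $Nt\geq V^2$. In the other direction, fix $\varepsilon>0$. The deterministic size $n=\lceil(1+\varepsilon)\xi^2/t\rceil$ exceeds $n_0$ for small $t$ and satisfies the inequality in \eqref{rule} with probability tending to one, in which case $N\leq n$. Since $n_0t\to0$, it follows that
\begin{equation}\label{size}
Mt/\xi^2\toP1.
\end{equation}
In particular, we may restrict attention to the event that $M>0$ and $V>0$. There
\begin{equation}\label{split}
Z(t)=u\,\frac{\sqrt{n_0}\,(T_{n_0}-g)}{\xi}+v\,\frac{\sqrt M\,(T'_M-g)}{\xi},
\qquad u=\frac{c\,\xi}{\sqrt{n_0t}},\quad v=\frac{(1-c)\,\xi}{\sqrt{Mt}},
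\end{equation}
and the identity \eqref{id} reads
\[u^2+v^2=\xi^2/V^2\toP1.\]
Hence $u$ is bounded in probability, and $c=u\sqrt{n_0t}/\xi\toP0$. Now \eqref{size} gives $v\toP1$, and the same identity forces $u\toP0$.

The factor multiplying $u$ in \eqref{split} is bounded in probability, either by C1 or because it is a fixed random variable. For the factor multiplying $v$ we use the argument of \citet{Anscombe}. Put $m=\lceil\xi^2/t\rceil$, so that $M/m\toP1$. With $\varepsilon$ and $\gamma$ as in C2, for small $t$,
\[P\bigl(\sqrt m\,|T'_M-T'_m|>\varepsilon\bigr)\leq\varepsilon+P(|M-m|>\gamma m)=\varepsilon+o(1).\]
Thus $\sqrt m\,(T'_M-T'_m)\toP0$, and C1 gives $\sqrt M(T'_M-g)/\xi\tod N(0,1)$. Slutsky's theorem applied to \eqref{split} completes the proof.
\end{proof}

\subsection{On the consistency of the variance estimator}\label{A3}
Our proof uses C3 only to obtain $V^2\toP\xi^2$ at deterministic sample sizes and at the stopping time, so these two properties may replace it. The proof in SCH uses the same two properties, and in their Lemma~4 the second is asserted on the strength of the first. That implication can fail, and the theorem can fail with it.

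\begin{remark}[Convergence in probability is not enough]
Take $K=2$, $l=1$, $\delta<1/2$, one stratum and fixed $g_1<g_2$. Let each PSU of population $i$ supply two independent $N(g_i,2)$ observations, and let $T_{in}$ be the sample mean. Then $\xi_i=1$, and C1 and C2 hold. For $n\geq2$, let $B_{in}$ be the event that the difference of the two observations in the $n$th PSU exceeds its upper $n^{-1/2}$ quantile. These events are independent of each other and of the PSU means. Put $V_{in}^2=e^{-n}$ on $B_{in}$ and $V_{in}^2=1$ otherwise, so that $V_{in}^2\toP1$.

Let $t=n_0^{-2}$ with $n_0\to\infty$, which agrees with the pilot size of SCH. The inequality in \eqref{rule} fails at $n=n_0$. For $3\leq n_0<n\leq2n_0$,
\[e^{-n}\leq n_0^{-2}\leq nt-1/n<1,\]
so it holds exactly on $B_{in}$. The probability that none of these $n_0$ events occurs is at most $(1-(2n_0)^{-1/2})^{n_0}\to0$. Hence $V_{iN}^2\leq e^{-n_0}$ with probability tending to one.

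Given all the differences, $N$ and $c$ are constants, and \eqref{id} shows that $\tg_i(t)$ is normal with mean $g_i$ and variance $t/V_{iN}^2$. This variance tends to infinity in probability, so the online algorithm has $P(CS)\to1/2<1-\delta$. Truncating the sample means to a compact parameter interval with $g_1,g_2$ in its interior does not change the limit, since $n_0\to\infty$ and $N-n_0\toP\infty$.
\end{remark}

\begin{remark}[The estimators of SCH satisfy C3]
For the two variance estimators that SCH specify, consistency is automatically almost sure under their moment assumptions. Dropping $i$, both have the form $V_n^2=\sum_sa_sS_{sn}^2$. Here $S_{sn}^2$ is the sample variance, in stratum $s$, of the PSU totals $\sum_x\omega_x\psi_n(x)$. The sum runs over the observations in a PSU, and $\omega_x$, which is $n$ times the normalized design weight, is bounded and does not depend on $n$.

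For the mean log tumor mutation burden, $\psi_n(x)=\log(1+x)$, and $V_n^2$ converges almost surely by the strong law. For the Gini index of nonnegative incomes,
\[
\psi_n(x)=\frac{2}{\widehat\mu_n}\Bigl[x\widehat F_n(x)+\int_{[x,\infty)}y\,d\widehat F_n(y)-\frac{\widehat G_n+1}{2}\,(x+\widehat\mu_n)\Bigr],
\]
where $\widehat F_n$ is the weighted empirical distribution function, $\widehat\mu_n$ is its mean, and $\widehat G_n=1-2\widehat\mu_n^{-1}\int x(1-\widehat F_n)\,d\widehat F_n$. By the strong law and the Glivenko--Cantelli argument, the monotone functions $\widehat F_n(x)$ and $\int_{[x,\infty)}y\,d\widehat F_n(y)$ converge uniformly almost surely. Then $\widehat\mu_n$ and $\widehat G_n$ converge too. Consequently $|\psi_n(x)-\psi(x)|\leq\varepsilon_n(1+x)$ for a deterministic $\psi$ of at most linear growth, with $\varepsilon_n\to0$ almost surely.

A sample standard deviation is a seminorm and second moments are finite, so replacing $\psi_n$ by $\psi$ changes $S_{sn}$ by $O(\varepsilon_n)$ almost surely. The strong law again shows that $V_n^2$ converges almost surely. In both cases the limit must equal the limit in probability, $\xi^2$.
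\end{remark}

\noindent\textbf{Attribution for Appendix~\ref{A3}.} The point that sequential stopping rules call for strong rather than weak consistency of the variance estimator is due to \citet{GW}. The example there adapts it to the weighted estimator \eqref{est}.
\end{document}
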